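\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{ftheorem}[theorem]{Featured Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}

\title{Basis pursuit in coherent and continuous dictionaries\\ beyond the square-root bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
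\maketitle

\begin{abstract}
We study whether basis pursuit recovers signals whose support is drawn by coherence rejective sampling from a fixed dictionary, which may be continuous and thus have coherence one. We show that if every single atom is stably exposed and the rejection rule controls the strong correlations, then a frame bound takes care of all the weak ones. With high probability all signals on the sampled support are then recovered exactly and stably. Neither the dictionary nor the signs are random. For super-resolution radar with the Alltop sequence, and for line spectra observed on explicit sampling sets, this gives off-the-grid recovery of order $d/\log d$ atoms from $d$ samples. The result also covers the multiscale Gabor dictionary of Mallat and Zhang, finite dictionaries of any coherence $\mu<1$, with the optimal dependence on $1-\mu$, and highly overcomplete tensor decompositions.
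\end{abstract}

\section{Introduction}
The atoms $\phi_\theta$ of a transform-based dictionary are indexed by positions, frequencies or scales $\theta\in\Theta$, and real signals do not place these parameters on a grid. The standard convex method for finding the parameters and coefficients of a sparse signal $y=\sum_{\theta\in I}x_\theta\phi_\theta$ is basis pursuit, \cite{cds,dcg,cfg},
\begin{align}
\min_{\tilde x}\ \|\tilde x\|_1\quad\mbox{subject to}\quad\Phi\tilde x:=\int_\Theta\phi_\theta\,d\tilde x(\theta)=y,\tag{BP}
\end{align}
where $\tilde x$ is a measure and $\|\tilde x\|_1$ its total variation. We would like to know that this works for nearly as many atoms as the dimension $d$ allows.

Three kinds of guarantees are available. For a finite tight frame of $K$ atoms, random supports and signs allow $d/\log K$ atoms, but the coherence has to be of order at most $1/\log K$, \cite{tr,cp,rs}. This excludes fine grids. For continuous dictionaries a minimum separation suffices when the correlations are absolutely summable, \cite{cfg,blpf}. However, in a tight frame their root mean square is $d^{-1/2}$, and when they are spread out, such arguments stop at about $\sqrt d$ atoms. This is the square-root bottleneck. Finally, one can pass the bottleneck off the grid by drawing the dictionary at random, \cite{tbsr,hms,pkp}, which says nothing about a given transform or waveform.

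Schnass \cite{sch} recently proposed to keep the coherent dictionary fixed and to model the support by Poisson sampling, conditioned on containing no coherent pair. She proved that the resulting sub-dictionaries are well-conditioned up to size $d/\log K$. This makes the signals stable, but leaves open whether their atoms can be found, since conditioning says nothing about the almost identical atoms outside the support. We prove a general recovery theorem for this model. Here is one of its consequences.

\begin{ftheorem}\label{featured}
For every $q\geq1$ there are $c,\Delta>0$ with the following property. Let $N=2m+1\geq3$ and let $\theta\mapsto\phi_\theta\in\C^d$ be a trigonometric polynomial on $(\R/\Z)^q$ with frequencies in $\{-m,\ldots,m\}^q$ and $\|\phi_\theta\|=1$. Let $\Phi_0$ consist of the $K=N^q$ atoms on the grid of spacing $1/N$, and let $\mu$ be its coherence. Assume that
\begin{align*}
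\mu\leq\frac{c}{(\log N)^{q+1}}\qquad\mbox{and}\qquad S\leq\frac{c\,K}{\|\Phi_0\|^2\log N}.
\end{align*}
Draw $I$ as a uniform Poisson process of mean size $S$, conditioned on all distances being at least $\Delta/N$. Then $\E|I|\geq S/2$, and with probability at least $1-1/K$ every complex measure $x$ supported on $I$ is the unique solution of {\rm(BP)} for $y=\Phi x$.
\end{ftheorem}

For a tight frame the second condition reads $S\leq cd/\log N$. In super-resolution radar we have $q=2$ and $d=N$, and for a unit norm probing signal $a_k=\sum_{|l|\leq m}\hat a_le^{2\pi ilk/N}$ the atoms are
\begin{align*}
\phi_{\tau,\omega}(k)=e^{2\pi ik\omega}\sum_{|l|\leq m}\hat a_l\,e^{2\pi il(k/N-\tau)},\qquad|k|\leq m.
\end{align*}
For the Alltop sequence $a_k=N^{-1/2}e^{2\pi ik^3/N}$, with $N\geq5$ prime, $\Phi_0$ is tight and $\mu=N^{-1/2}$, \cite{hs}. So for large $N$ this one waveform resolves order $N/\log N$ random targets with continuous delays and Doppler shifts, whatever their amplitudes. Herman and Strohmer \cite{hs} treat this waveform on the grid. Off the grid, Heckel, Morgenshtern and Soltanolkotabi \cite{hms} reach $N/\log^3N$ targets with a Gaussian waveform and random signs.

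For line spectra we have $q=1$ and $\phi_\theta=d^{-1/2}(e^{2\pi ik\theta})_{k\in\Omega}$ with $|\Omega|=d$. If $\Omega$ is a multiplicative subgroup modulo a prime $N$, Gauss sums give $\mu\leq\sqrt N/d$. For $d\geq c^{-1}\sqrt N\log^2N$ we thus get compressed sensing off the grid, \cite{tbsr}, from a deterministic set of samples. Note that \cite{tbsr,hms,pkp} allow any fixed separated support, while ours is random. Under a coherence assumption alone this cannot be avoided. For instance, if $\Omega$ contains no multiple of $j$, then $j$ equispaced atoms sum to zero.

The proof rests on one observation. For unfavourable signs the weak correlations of the selected atoms do add up, and the usual dual certificate fails. However, whatever the signs, their sum can be cancelled by a diffuse superposition of atoms whose density is bounded by the sampling intensity. Such a superposition is too thinly spread to create peaks of its own. What remains is a problem about the strong correlations only.

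Section~\ref{sec_model} sets up the model and the auxiliary results, whose proofs are deferred to the appendix. Section~\ref{sec_main} states and proves the general theorem, and Section~\ref{sec_examples} applies it to continuous dictionaries.

\section{Notation and Sampling Model}\label{sec_model}
Let $\mathcal H$ be a separable Hilbert space over $\F\in\{\R,\C\}$, with inner product linear in the first argument. A dictionary is a Borel map $\theta\mapsto\phi_\theta$ from a standard Borel space $\Theta$ to the unit sphere of $\mathcal H$. We write $\|\cdot\|$ for Hilbert space and operator norms, $\mathbb I$ for the identity and $e_1$ for the first standard basis vector. An $\eta$-net of a set is a subset that comes within distance $\eta$ of each of its points.

\begin{definition}[Coherence rejective sampling]
Let $\nu$ be a finite measure on $\Theta$ and $S=\nu(\Theta)$. A mask is a symmetric Borel set $M\subseteq\Theta\times\Theta$ containing the diagonal. A finite family of points is incoherent if no two of its members form a pair in $M$. We denote by $\P$ the law of the Poisson process $I$ with intensity $\nu$ and set
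\[
\P_\mu(\cdot)=\P(\cdot\mid I\mbox{ is incoherent}).
\]
\end{definition}

For finite $\Theta$ and $\nu_i=p_i/(1-p_i)$ this is the model of \cite{sch}. In general it is a hard-core Gibbs process, and we need two standard facts about it. An event is increasing if it is preserved by adding points.

\begin{lemma}\label{domination}
We have $\P_\mu(A)\leq\P(A)$ for every increasing event $A$. Further, with $M_\theta=\{\xi:(\theta,\xi)\in M\}$,
\[
\E_\mu|I|\geq S\exp\big(-\sup_\theta\nu(M_\theta)\big).
\]
\end{lemma}

The next definition concerns one atom at a time. One should think of $T_\theta$ as the atom together with its first derivatives, of $g_\theta$ as a dual certificate for this single atom, and of $\Psi_\theta$ as containing the second derivatives of nearby atoms.

\begin{definition}[Regular dictionary]\label{regular}
Let $B\geq1$ and $\gamma\in(0,1]$. A dictionary is $(B,\gamma)$-regular if there are linear maps $T_\theta,G_\theta:\F^n\to\mathcal H$, Borel in $\theta$, and sets $\Psi_\theta$ of test vectors of norm at most $B$, such that the following holds for all $\theta$.
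\begin{itemize}
\item[(R1)] We have $T_\theta e_1=\phi_\theta$ and $T_\theta^*G_\theta=\mathbb I$. For every unit vector $u$ the set $\Psi_\theta$ contains $T_\theta u$ and $G_\theta u$, up to unimodular factors.
\item[(R2)] With $g_\theta=G_\theta e_1$ we have $\rho(\theta,\xi):=1-|\ip{g_\theta}{\phi_\xi}|>0$ for all $\xi\neq\theta$.
\item[(R3)] If $\rho(\theta,\xi)<\gamma$ and $T_\theta^*w=0$, then
$|\ip w{\phi_\xi}|\leq\gamma^{-1}\rho(\theta,\xi)\sup_{\psi\in\Psi_\theta}|\ip w\psi|$.
\end{itemize}
We set $\Psi=\bigcup_\theta\Psi_\theta$ and $\rho_I(\xi)=\min\{\gamma,\min_{\theta\in I}\rho(\theta,\xi)\}$.
\end{definition}

In the continuous examples $\rho_I$ is comparable to the truncated squared distance from $I$, and (R3) is Taylor's formula.

Next we say what the mask has to achieve. Rejecting pairs with a large inner product is not enough. In the dictionary of all $(e_i\pm e_j)/\sqrt2$, the sum of the orthogonal atoms $(e_1+e_2)/\sqrt2$ and $(e_3+e_4)/\sqrt2$ is also the sum of two other orthogonal atoms, so no method can identify it. The mask therefore has to control atoms that correlate strongly with several selected ones.

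\begin{definition}[Separating mask]\label{separating}
Given $\mu_0,r>0$, we say that $\theta$ touches $\psi$, and write $\theta\sim\psi$, if $\|G_\theta^*\psi\|>\mu_0$. A mask is $(\mu_0,r)$-separating if every incoherent set $I$ satisfies
\begin{align}
\sum_{\theta'\in I\setminus\{\theta\}:\,\theta'\sim\psi}\|G_{\theta'}^*\psi\|&\leq r&&\mbox{for all $\theta\in I$ and $\psi\in\Psi_\theta$},\tag{M1}\\
\sum_{\theta\in I:\,\theta\sim\psi}\|G_\theta^*\psi\|&\leq2B^2&&\mbox{for all $\psi\in\{\phi_\xi,G_\xi u\}$, $\xi\in\Theta$, $\|u\|=1$},\tag{M2}\\
\sum_{\theta\in I:\,\theta\sim\phi_\xi}|\ip{g_\theta}{\phi_\xi}|&\leq1-\gamma/2&&\mbox{whenever $\rho_I(\xi)=\gamma$}.\tag{M3}
\end{align}
\end{definition}

Correlations below $\mu_0$ do not appear in these sums, however many there are.

Finally, we need the cancellation principle announced in the introduction. Its proof uses symmetrisation and Gaussian comparison in the way known from the approximation of zonoids and the embedding of subspaces of $L_1$, \cite{blm,ta}.

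\begin{proposition}\label{cancel}
Let $r>0$, $L\geq1$ and $\ell\leq e^L$, and let $a_1,\ldots,a_\ell:\Theta\to\F^n$ be Borel functions with
\begin{align*}
\sup_\theta\|a_k(\theta)\|\leq\frac r{12L}\qquad\mbox{and}\qquad\int\|a_k\|^2\,d\nu\leq\frac{r^2}{500L}.
\end{align*}
With $\P_\mu$-probability at least $1-4e^{-2L}$ the following holds. For every family $(b_\theta)_{\theta\in I}$ in the unit ball of $\F^n$ there is a Borel function $t$ from $\Theta$ to this ball such that
\begin{align*}
\max_k\Big|\sum_{\theta\in I}\ip{b_\theta}{a_k(\theta)}-\int\ip{t(\theta)}{a_k(\theta)}\,d\nu(\theta)\Big|\leq r.
\end{align*}
\end{proposition}

\section{Main result}\label{sec_main}
\begin{theorem}\label{main}
Consider a $(B,\gamma)$-regular dictionary. Let $L\geq1$, $r=\gamma/(80B^2)$ and $\mu_0=r/(12L)$. Assume that the mask is $(\mu_0,r)$-separating, that $\Psi$ has an $\eta$-net of size at most $e^L$ for $\eta=r/(3B(S+L))$, and that
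\begin{align}
\beta:=\sup_{\psi\in\Psi}\int\|G_\theta^*\psi\|^2\,d\nu(\theta)\leq\frac{r^2}{500L}.\label{frame}
\end{align}
Then with $\P_\mu$-probability at least $1-5e^{-2L}$ the following holds for all measures $x$ supported on $I$.
\begin{itemize}
\item[(a)] The unique solution of {\rm(BP)} for $y=\Phi x$ is $x$.
\item[(b)] Let $P$ be the orthogonal projection onto the sum of the ranges of the $T_\theta$, $\theta\in I$. Let $y=\Phi x+e$, and let $\lambda>0$ satisfy $\lambda\geq8\gamma^{-1}\sup_{\psi\in\Psi}|\ip{e-Pe}\psi|$. Set $\varepsilon=\|Pe\|+4\lambda B\sqrt{S+L}$. Then every minimiser $\hat x$ of $\frac12\|y-\Phi\tilde x\|^2+\lambda\|\tilde x\|_1$ satisfies
\begin{align*}
\|\Phi\hat x-\Phi x\|\leq2\varepsilon\qquad\mbox{and}\qquad\int\rho_I\,d|\hat x|\leq4\varepsilon^2/\lambda.
\end{align*}
\end{itemize}
\end{theorem}

The parameter $L$ plays the role of $\log K$. Thus $\mu_0\lesssim r/L$ and $\beta\lesssim r^2/L$ have the same form as the conditions under which \cite{sch} obtains $\|\Phi_I^*\Phi_I-\mathbb I\|\leq r$. The comparison is easiest for finite dictionaries.

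\begin{corollary}\label{finite}
There is a constant $c>0$ with the following property. Let $\Phi$ have $K\geq2$ atoms and coherence $\mu<1$, and set $\mu_1=c(1-\mu)/\log K$. Let the mask consist of all pairs $(i,j)$ for which some $k$ satisfies both $|\ip{\phi_i}{\phi_k}|>\mu_1$ and $|\ip{\phi_j}{\phi_k}|>\mu_1$. If $\|\Phi\diag(\nu)^{1/2}\|^2\leq\mu_1$, then with probability at least $1-5K^{-4}$ basis pursuit recovers every $x$ supported on $I$.
\end{corollary}

\begin{proof}
Take $n=B=1$, $T_i=G_i=\phi_i$, $\gamma=\sqrt{(1-\mu)/2}$ and $L=2\log K$. For $k\neq i$ we have $\rho=\rho(i,k)\geq2\gamma^2$. So the norm $\sqrt{\rho(2-\rho)}$ of $\phi_k-\ip{\phi_k}{\phi_i}\phi_i$ lies between $\gamma$ and $\rho/\gamma$. Let $\psi_{ik}$ be this vector after normalisation, and let $\Psi_i$ consist of $\phi_i$ and the $\psi_{ik}$ with $\rho(i,k)<\gamma$. Then (R1)--(R3) hold and $|\Psi|\leq K^2$. For small $c$ we also have \eqref{frame} and $2\mu_1/\gamma\leq\mu_0$.

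Each atom is touched by at most one member of an incoherent set, which gives (M2) and (M3). If $i\neq j$ are two members and $\rho(i,k)<\gamma$, then $\phi_j$ has correlation at most $\mu_1$ with both $\phi_i$ and $\phi_k$. Hence $|\ip{\phi_j}{\psi_{ik}}|\leq2\mu_1/\gamma\leq\mu_0$, and the sum in (M1) is empty.
\end{proof}

For uniform sampling from a tight frame the condition becomes $S\leq c(1-\mu)d/\log K$. In general the factor $1-\mu$ in the frame condition cannot be improved. Let $d-1\geq2$ be a power of two and $\mu\in[0.9,1)$. For each $i$ let $(u_{ij})_j$ be an orthonormal basis of $e_i^\perp\subset\R^d$ with entries $\pm(d-1)^{-1/2}$ off the $i$-th coordinate. The atoms $e_i$ and $\mu e_i\pm\sqrt{1-\mu^2}\,u_{ij}$ have coherence $\mu$. If $\nu$ is uniform on the $e_i$, then $\|\Phi\diag(\nu)^{1/2}\|^2=S/d$, and no two distinct $e_i$ are masked as long as $1-\mu\gg\log^2d/d$. If a signal with support $I$ among the $e_i$ solves (BP), duality provides a vector $v$ with $|v_i|=1$ on $I$ and $\|\Phi^*v\|_\infty\leq1$. For $i\in I$ this forces $\ip v{u_{ij}}^2\leq(1-\mu)/(1+\mu)$, and summing over $j$ gives $|I|\leq1+(1-\mu)d$.

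\begin{proof}[Proof of Theorem~\ref{main}]
As in \cite{cfg}, we construct a dual certificate that interpolates the signs with vanishing first derivatives. All estimates concern absolute values, so the unimodular factors in (R1) can be ignored.

Let $\clip$ be the nearest point projection of $\F^n$ onto the ball of radius $\mu_0$. It is $1$-Lipschitz and
\begin{align*}
G_\theta^*\psi=\clip(G_\theta^*\psi)+\tau(\theta,\psi)\,G_\theta^*\psi,
\end{align*}
where $\tau(\theta,\psi)=1-\mu_0/\|G_\theta^*\psi\|$ if $\theta\sim\psi$ and $\tau(\theta,\psi)=0$ otherwise. We apply Proposition~\ref{cancel} to $a_k(\theta)=\clip(G_\theta^*\psi_k)$, with $\psi_k$ running through the net. By Lemma~\ref{domination} and $\E e^{|I|}=e^{(e-1)S}$ under $\P$, we also have $\P_\mu(|I|>2S+2L)\leq e^{-2L}$. So with the stated probability $I$ is incoherent, satisfies the conclusion of the proposition and has $|I|+S\leq3(S+L)$. We fix such a set, and the rest of the proof is deterministic.

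\medskip\noindent
\emph{Approximate interpolation.} For $b=(b_\theta)_{\theta\in I}$ with $\|b\|_\infty:=\max_\theta\|b_\theta\|=1$, take $t$ from the proposition and set
\begin{align}
v(b)=\sum_{\theta\in I}G_\theta b_\theta-\int G_\theta t(\theta)\,d\nu(\theta).\label{defv}
\end{align}
Given $\psi\in\Psi$, we split each $G_\theta^*\psi$ in $\ip{v(b)}\psi$ as above. Comparing with the closest net point shows that the clipped parts contribute at most $r+(|I|+S)B\eta\leq2r$. Since $(s-\mu_0)_+\leq s^2/(4\mu_0)$, the remaining part of the integral is at most $\beta/(4\mu_0)\leq3r/500$. Therefore
\begin{align}
\Big|\ip{v(b)}\psi-\sum_{\theta\in I}\tau(\theta,\psi)\ip{G_\theta b_\theta}\psi\Big|\leq\frac{5r}2\qquad\mbox{for all }\psi\in\Psi.\label{local}
\end{align}
Now let $\theta\in I$ and $\psi\in\Psi_\theta$. By (M1) the terms of the other points in \eqref{local} sum to at most $r$. Replacing $\tau(\theta,\psi)$ by $1$ costs at most $\mu_0\leq r/12$. This yields
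\begin{align}
|\ip{v(b)-G_\theta b_\theta}\psi|\leq4r\qquad\mbox{for }\theta\in I,\ \psi\in\Psi_\theta.\label{near}
\end{align}
From \eqref{near}, and from \eqref{local} together with (M2), we get
\begin{align}
|\ip{v(b)}\psi|\leq3B^2\qquad\mbox{for }\psi\in\bigcup_{\theta\in I}\Psi_\theta\ \cup\ \{\phi_\xi,G_\xi u:\xi\in\Theta,\ \|u\|\leq1\}.\label{crude}
\end{align}
Inserting \eqref{defv} into the second argument of $\ip{v(b)}{v(b)}$ then gives
\begin{align}
\|v(b)\|^2\leq3B^2(|I|+S)\leq9B^2(S+L).\label{norm}
\end{align}
For general $b$ we set $v(b)=\|b\|_\infty v(b/\|b\|_\infty)$ and $v(0)=0$. The bounds scale accordingly.

\medskip\noindent
\emph{Exact interpolation.} Given scalars $z_\theta$ with $|z_\theta|=1$, define
\begin{align*}
b^0_\theta=z_\theta e_1\qquad\mbox{and}\qquad b^{j+1}_\theta=b^j_\theta-T_\theta^*v(b^j)=-T_\theta^*\big(v(b^j)-G_\theta b_\theta^j\big).
\end{align*}
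By (R1) and \eqref{near} we have $\|b^j\|_\infty\leq(4r)^j$, and $\sum_{j\geq1}(4r)^j\leq5r$ because $r\leq1/80$. So $v=\sum_{j\geq0}v(b^j)$ converges. By telescoping and \eqref{norm} it satisfies
\begin{align}
T_\theta^*v=z_\theta e_1\quad\mbox{for }\theta\in I,\qquad\|v\|\leq4B\sqrt{S+L}.\label{interp}
\end{align}
In particular $\ip v{\phi_\theta}=z_\theta$. Moreover $|\ip{v-v(b^0)}\psi|\leq15B^2r$ for all $\psi$ as in \eqref{crude}. We claim that
\begin{align}
|\ip v{\phi_\xi}|\leq1-\rho_I(\xi)/4\qquad\mbox{for all }\xi\in\Theta.\label{cert}
\end{align}
If $\rho_I(\xi)=\gamma$, then \eqref{local} and (M3) give
\begin{align*}
|\ip v{\phi_\xi}|\leq1-\gamma/2+5r/2+15B^2r\leq1-\gamma/4.
\end{align*}
Otherwise $\rho_I(\xi)=\rho(\theta,\xi)<\gamma$ for some $\theta\in I$. The vector $w=v-z_\theta g_\theta$ satisfies $T_\theta^*w=0$. By \eqref{near} its inner products with $\Psi_\theta$ are bounded by $4r+15B^2r\leq\gamma/4$. Thus (R3) yields
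\begin{align*}
|\ip v{\phi_\xi}|\leq|\ip{g_\theta}{\phi_\xi}|+|\ip w{\phi_\xi}|\leq1-\rho(\theta,\xi)+\rho(\theta,\xi)/4,
\end{align*}
and the claim follows.

\medskip\noindent
\emph{Recovery.} From here on the argument is standard, compare \cite{dcg,tbr}. Choose $z_\theta$ with $x_\theta=z_\theta|x_\theta|$, so that $\ip v{\Phi x}=\|x\|_1$. For any measure $\hat x$ abbreviate $h=\hat x-x$ and $W=\int\rho_I\,d|\hat x|$. Then \eqref{cert} implies
\begin{align}
\|\hat x\|_1-\|x\|_1=\|\hat x\|_1-\re\ip v{\Phi\hat x}+\re\ip v{\Phi h}\geq W/4-\|v\|\,\|\Phi h\|.\label{bregman}
\end{align}
If $\Phi h=0$ and $\|\hat x\|_1\leq\|x\|_1$, then $W=0$, so by (R2) the measure $h$ is supported on $I$. The vector $v'$ constructed for the signs of $h$ gives $\|h\|_1=\ip{v'}{\Phi h}=0$. This proves (a).

For (b), comparing the objective at $\hat x$ and at $x$ shows that
\begin{align*}
\tfrac12\|\Phi h\|^2+\lambda(\|\hat x\|_1-\|x\|_1)\leq\re\ip e{\Phi h}.
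\end{align*}
We have $|\ip{e-Pe}{\phi_\xi}|\leq\lambda\rho_I(\xi)/8$ for all $\xi$. This follows from (R3) if $\rho_I(\xi)<\gamma$, and from (R1) otherwise. As $\rho_I$ vanishes on $I$, the right hand side above is at most $\|Pe\|\,\|\Phi h\|+\lambda W/8$. Together with \eqref{bregman} and \eqref{interp} we arrive at
\[
\tfrac12\|\Phi h\|^2+\lambda W/8\leq\varepsilon\|\Phi h\|,
\]
which gives both bounds.
\end{proof}

\section{Continuous dictionaries}\label{sec_examples}
In the following three examples $B$ and $\gamma$, and hence $r$, do not depend on the size of the dictionary. The value of $C$ may change from line to line.

\begin{proof}[Proof of Featured Theorem~\ref{featured}]
All constants depend only on $q$. Let $\Gamma$ be the grid, $|\cdot|$ the maximum distance on the torus and $\partial_j=N^{-1}\partial/\partial\theta_j$. We use the Dirichlet and Fej\'er kernels and a weight,
\begin{align*}
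D(t)=\prod_j\frac{\sin(\pi Nt_j)}{N\sin(\pi t_j)},\quad
F(t)=\prod_j\Big(\frac{\sin(\pi(m+1)t_j)}{(m+1)\sin(\pi t_j)}\Big)^2,\quad
\kappa(t)=\prod_j(1+N|t_j|)^{-2}.
\end{align*}
For $|\alpha|\leq3$ and some $c_0\in(0,1)$ they obey the classical bounds
\begin{align*}
|\partial^\alpha D|\leq C\kappa^{1/2},\qquad|\partial^\alpha F|\leq C\kappa,\qquad0\leq F(t)\leq1-c_0\min\{1,N^2|t|^2\}.
\end{align*}
Also $\partial_jF(0)=0$ and $-\partial_j\partial_kF(0)=\sigma\delta_{jk}$, where $\sigma=2\pi^2m(m+2)/(3N^2)\in[1,3]$. Summing over $l\in\Gamma$ we have
\begin{align*}
\sum_l\kappa^{3/4}(\theta-l)\leq C,\qquad\sum_l\kappa^{1/2}(\theta-l)\leq C\log^qN,\qquad\sum_l\kappa(\theta-l)\kappa(\xi-l)\leq C\kappa(\theta-\xi).
\end{align*}
Trigonometric interpolation gives $\phi_\xi=\sum_lD(\xi-l)\phi_l$ and $\sum_lF(\theta-l)D(\xi-l)=F(\theta-\xi)$. So for $h_\theta=\sum_lF(\theta-l)\phi_l$ we get
\begin{align}
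\ip{h_\theta}{\phi_\xi}=F(\theta-\xi)+\sum_{l\neq l'}F(\theta-l)D(\xi-l')\ip{\phi_l}{\phi_{l'}}.\label{kernel}
\end{align}
The last sum and its scaled derivatives up to order three are bounded by $C\delta$, where $\delta=\mu\log^qN\leq c/\log N$.

We first check regularity. Set $T_\theta=(\phi_\theta,\partial_1\phi_\theta,\ldots,\partial_q\phi_\theta)$ and $H_\theta=(h_\theta,\partial_1h_\theta,\ldots,\partial_qh_\theta)$. By \eqref{kernel} the matrix $T_\theta^*H_\theta$ is within $C\delta$ of $\diag(1,\sigma,\ldots,\sigma)$. For small $c$ we can therefore define $G_\theta=H_\theta(T_\theta^*H_\theta)^{-1}$. We say that the vectors $T_\zeta u$, $G_\zeta u$ and $\partial^\alpha\phi_\zeta$, for $\|u\|=1$ and $|\alpha|=2$, are located at $\zeta$. Let $\Psi_\theta$ consist of those located within distance $1/N$ of $\theta$. By Bernstein's inequality their norms are bounded by a constant $B$, and (R1) holds.

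The function $\xi\mapsto\ip{g_\theta}{\phi_\xi}-F(\theta-\xi)$ vanishes at $\theta$ together with its gradient, because $T_\theta^*g_\theta=e_1$. The function and its scaled second derivatives are bounded by $C\delta$. Hence for small $c$
\begin{align*}
\rho(\theta,\xi)\geq\frac{c_0}2\min\{1,N^2|\theta-\xi|^2\},
\end{align*}
which gives (R2). Take $\gamma=c_0/(2q^2)$. If $\rho(\theta,\xi)<\gamma$, then $N|\theta-\xi|<1$. For $T_\theta^*w=0$, Taylor's formula bounds $|\ip w{\phi_\xi}|$ by $\frac12q^2N^2|\theta-\xi|^2\sup_{\psi\in\Psi_\theta}|\ip w\psi|$, which gives (R3).

The test vectors are $CN$-Lipschitz in $(\zeta,u)$ and $S\leq K$. So the required net exists for $L=C_1\log N$ with $C_1$ large, and we may also assume $5e^{-2L}\leq1/K$. By the Cauchy--Schwarz inequality and $\int\kappa\leq C/K$,
\begin{align*}
\int\|G_\theta^*\psi\|^2\,d\nu\leq CS\int\sum_l\kappa(\theta-l)\,|\ip\psi{\phi_l}|^2\,d\theta\leq\frac{CS\|\Phi_0\|^2}K.
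\end{align*}
Thus \eqref{frame} holds for small $c$.

It remains to check the mask. Let $\psi$ be located at $\zeta$. From \eqref{kernel}, and the same expansion for $\ip{h_\theta}{h_\zeta}$, we get $\|G_{\theta'}^*\psi\|\leq C\kappa(\theta'-\zeta)+C\delta$. For small $c$ the last term is at most $\mu_0/2$. Hence $\theta'\sim\psi$ implies $\|G_{\theta'}^*\psi\|\leq2C\kappa(\theta'-\zeta)$. Let $\Delta>2$ and let $\theta$ be a point of $I$ closest to $\zeta$. All other points are at distance at least $\Delta/(2N)$ from $\zeta$, and each grid cell contains at most one of them. So
\begin{align*}
\sum_{\theta'\in I\setminus\{\theta\}:\,\theta'\sim\psi}\|G_{\theta'}^*\psi\|\leq C\Delta^{-1/2}\sum_{\theta'\in I}\kappa^{3/4}(\theta'-\zeta)\leq C\Delta^{-1/2}\leq r
\end{align*}
for a large enough constant $\Delta$. This gives (M1). The point $\theta$ itself adds at most $B^2$ in (M2) and at most $1-\gamma$ in (M3), so these hold as well and Theorem~\ref{main} applies. Finally, $\nu(M_\theta)\leq S(2\Delta)^q/K\leq1/2$ for small $c$, and Lemma~\ref{domination} yields $\E_\mu|I|\geq S/2$.
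\end{proof}

Next we turn to the multiscale Gabor dictionary for which Mallat and Zhang \cite{mz} introduced matching pursuit. It contains short pulses, long tones and everything in between. For $d\geq3$ and $\theta=(s,u,\omega)\in\Theta=[1/d,1]\times[0,1]\times[0,d]$ define on $L^2(\R)$
\begin{align*}
U_\theta h(t)=s^{-1/2}\,h\Big(\frac{t-u}s\Big)\,e^{2\pi i\omega(t-u)},\qquad\phi_\theta=U_\theta h_0,\qquad h_0(t)=2^{1/4}e^{-\pi t^2}.
\end{align*}
We measure separation by
\begin{align*}
R(\theta,\theta')=\max\Big\{\sqrt{s/s'},\ \sqrt{s'/s},\ |u-u'|/\sqrt{ss'},\ |\omega-\omega'|\sqrt{ss'}\Big\}.
\end{align*}

\begin{corollary}\label{gabor}
There are $c,C_0>0$ with the following property. Let $d\nu=w(\theta)\,d\alpha(s)\,du\,d\omega$, where $\alpha$ is any probability measure on the scales and $0\leq w\leq p\leq c/\log d$. Mask all pairs with $R\leq C_0\log^2d$. Then with probability at least $1-1/d$ basis pursuit recovers every $x$ supported on $I$. If $w\equiv p\leq c/\log^4d$, then $\E_\mu|I|\geq pd/2$.
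\end{corollary}

\begin{proof}
For $z\in\R^3$ let $\chi(z)=U_{(e^{z_1},z_2,z_3)}h_0$. Up to a unimodular factor, $\phi_{\theta'}$ equals $U_\theta\chi(z)$ with $z=(\log(s'/s),(u'-u)/s,s(\omega'-\omega))$. A Gaussian integral gives
\begin{align*}
|\ip{h_0}{\chi(z)}|^2=\frac1{\cosh z_1}\exp\Big(-2\pi\,\frac{z_2^2+e^{2z_1}z_3^2}{1+e^{2z_1}}\Big).
\end{align*}
The first derivatives of $\chi$ at zero lie in the span of the orthonormal Hermite functions $h_0,h_1,h_2$. Let $T_\theta=G_\theta=U_\theta(h_0,h_1,h_2)$ and $\Psi_\theta=U_\theta\mathcal B$. Here $\mathcal B$ consists of the unit vectors of that span and of the second partial derivatives of $\chi$ on $[-1,1]^3$. The formula above shows that $\rho(\theta,\theta')\geq c_0\min\{1,\|z\|_\infty^2\}$ for some $c_0>0$. As before, Taylor's formula gives regularity with absolute constants.

The test vectors are $Cd$-Lipschitz in their parameters, so we can take $L=C\log d$. For each fixed $s$ the orthogonality relations of the short-time Fourier transform, \cite{gr}, give $\int_{\R^2}|\ip\psi{U_\theta h_j}|^2\,du\,d\omega=\|\psi\|^2$. Hence $\beta\leq3B^2p$, and \eqref{frame} holds for small $c$.

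The set $\mathcal B$ is bounded in the Schwartz space. So for $h,h'\in\mathcal B$ and $s\leq s'$ we have
\begin{align*}
|\ip{U_\theta h}{U_{\theta'}h'}|\leq\sqrt{\frac s{s'}}\int|h(t)|\,\Big|h'\Big(\frac{st+u-u'}{s'}\Big)\Big|\,dt\leq C\sqrt{\frac s{s'}}\Big(1+\frac{|u-u'|}{s'}\Big)^{-1}.
\end{align*}
The same estimate for the Fourier transforms, which have scales $1/s,1/s'$ and centres $\omega,\omega'$, completes the bound $|\ip{U_\theta h}{U_{\theta'}h'}|\leq C/R(\theta,\theta')$. Thus $\theta$ can touch a vector of $\Psi_\zeta$ only if $R(\theta,\zeta)\leq A$, where $A=C\log d\geq1$.

By the triangle inequality $R(\theta,\theta')\leq2R(\theta,\zeta)R(\zeta,\theta')$. Choose $C_0$ such that $C_0\log^2d\geq2A^2$. Then at most one point of an incoherent set $I$ touches any given test vector, and for $\theta\in I$ no other point touches $\Psi_\theta$. This gives (M1)--(M3). For each scale the section of $M_\theta$ has area at most $4C_0^2\log^4d$, so the last claim follows from Lemma~\ref{domination}.
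\end{proof}

Our last example has a high-dimensional parameter space, and any two of its atoms have a common strongly correlated neighbour. The atoms are the tensors $\phi_a=a^{\otimes k}$, where $\Theta$ is a Borel set containing one of each pair $\pm a$ of unit vectors in $\R^N$. Now (BP) defines the symmetric nuclear norm, which we do not claim to be efficiently computable. The square-root bottleneck lies at $N^{k/2}$ atoms, and a parameter count rules out uniqueness beyond order $N^{k-1}$. For $k=3$, exactness of the nuclear norm was shown in \cite{lpst,kp} up to about $N^{17/16}$ and $N^{3/2}$ random atoms respectively.

\begin{corollary}\label{tensor}
For every $k\geq6$ there is $c>0$ with the following property. Let $I$ be a uniform Poisson process on $\Theta$ of mean size $S\leq cN^{k-2}/\log N$. Then, with probability tending to one as $N\to\infty$, basis pursuit recovers every $x$ supported on $I$.
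\end{corollary}

\begin{proof}
Constants depend only on $k$, and $N$ is large. Mask all pairs with $|\ip a{a'}|>\delta:=N^{-9/20}$. The expected number of masked pairs is at most $S^2e^{-N\delta^2/2}=o(1)$, so it suffices to consider $\P_\mu$.

Let $\sym$ denote symmetrisation. Let $T_a=G_a$ be an isometry from $\R^N$ onto the space of all $\sym(a^{\otimes(k-1)}\otimes b)$, with $T_ae_1=\phi_a$. Unit vectors of this space have $\|b\|\leq\sqrt k$. For a unit vector $z$ we say that the tensors $\sym(z^{\otimes(k-2)}\otimes b\otimes b')$ with $\|b\|,\|b'\|\leq k$ are located at $z$. Let $\Psi_a$ consist of those with $|\ip az|^k\geq1-\gamma$, where $\gamma\leq1/3$ is chosen below. We have $\rho(a,z)=1-|\ip az|^k$, and (R1) and (R2) hold.

Along a unit speed great circle $z(t)$ starting at $a$, the second derivative of $z(t)^{\otimes k}$ is the sum of two tensors located at $z(t)$. Since $\rho(a,z(t))\geq\sin^2t\geq t^2/3$ for $0\leq t\leq\pi/2$, Taylor's formula gives (R3).

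For $\psi=\sym(u_1\otimes\cdots\otimes u_k)$ with $\|u_i\|\leq k$ we have
\begin{align}
\|G_a^*\psi\|\leq C\sum_j\prod_{i\neq j}|\ip a{u_i}|.\label{prod}
\end{align}
H\"older's inequality and the moments of the uniform distribution yield $\beta\leq CSN^{1-k}$. A volume bound provides the net for $L=C_\gamma N\log N$. So once $\gamma$ is fixed, \eqref{frame} holds for small $c$.

Let $\psi$ be located at $z$, and let $A$ be the set of points of an incoherent $I$ that touch it. By \eqref{prod} each $a\in A$ has correlation at least $t=C^{-1}\mu_0^{1/5}$ with the direction of $z$, $b$ or $b'$. If $j$ points of $I$ have correlation at least $t$ with one unit vector, then Gershgorin's theorem gives $jt^2\leq1+j\delta$. As $\delta=o(t^2)$, we get $|A|\leq6/t^2$ and $|A|\delta=o(1)$. Using Gershgorin's theorem again,
\begin{align*}
\sum_{a\in A}\ip az^2\leq1+o(1),
\end{align*}
and this remains true when one more point of $I$ is added to $A$.

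By \eqref{prod} we also have $\|G_a^*\psi\|\leq C|\ip az|^{k-3}$. This gives (M2) for a constant $B\geq k^2$ independent of $\gamma$. In (M1) one point of $I$ has $\ip az^2\geq1-\gamma$. The sum over the others is therefore at most $C(2\gamma)^{3/2}$, which is below $r=\gamma/(80B^2)$ for small $\gamma$. In (M3) all points have $|\ip az|^k\leq1-\gamma$, so the sum is at most $(1-\gamma)^{2/3}(1+o(1))\leq1-\gamma/2$. Thus Theorem~\ref{main} applies.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{domination} and Proposition~\ref{cancel}}
\begin{proof}[Proof of Lemma~\ref{domination}]
Incoherence is preserved by removing points. By the Harris inequality for Poisson processes, \cite[Chapter~20]{lp}, it is therefore negatively correlated with every increasing event. This is the first claim.

The Mecke equation, \cite[Chapter~4]{lp}, states that $\E\sum_{\theta\in I}f(\theta,I)=\int\E f(\theta,I+\theta)\,d\nu(\theta)$ for $f\geq0$, where $I+\theta$ is $I$ with the point $\theta$ added. We apply it to the indicator of incoherence and divide by the probability of this event. Using the first claim we get
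\begin{align*}
\E_\mu|I|=\int\P_\mu(I\cap M_\theta=\emptyset)\,d\nu(\theta)\geq\int e^{-\nu(M_\theta)}\,d\nu(\theta),
\end{align*}
which implies the second.
\end{proof}

We will use the following form of Gaussian comparison, \cite[Theorem~3.15]{lt}. Let $X$ and $Y$ be continuous centred Gaussian processes on a compact metric space, with $\E|X_c-X_{c'}|^2\leq\E|Y_c-Y_{c'}|^2$ for all $c,c'$. Then for every non-negative convex increasing function $f$,
\begin{align}
\E f\big(\sup_{c,c'}|X_c-X_{c'}|\big)\leq\E f\big(\sup_{c,c'}|Y_c-Y_{c'}|\big).\label{compare}
\end{align}

\begin{proof}[Proof of Proposition~\ref{cancel}]
For $c\in\F^\ell$ write $a_c=\sum_kc_ka_k$. All suprema below are over $\|c\|_1\leq1$. Define
\begin{align*}
Z(I)=\sup_c\Big(\sum_{\theta\in I}\|a_c(\theta)\|-\int\|a_c\|\,d\nu\Big).
\end{align*}
The vectors $(\int\ip t{a_k}\,d\nu)_k$, for $t$ with values in the unit ball, form a convex subset of $\F^\ell$. It is compact by weak-$*$ compactness, and its support function at $c$ is $\int\|a_c\|\,d\nu$. By duality, the $\ell_\infty$-distance of $(\sum_{\theta\in I}\ip{b_\theta}{a_k(\theta)})_k$ from this set equals
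\begin{align*}
\sup_c\Big(\re\sum_{\theta\in I}\ip{b_\theta}{a_c(\theta)}-\int\|a_c\|\,d\nu\Big)\leq Z(I).
\end{align*}
The right hand side does not depend on $b$, and the event $\{Z>r\}$ is increasing. By Lemma~\ref{domination} it thus suffices to show that $\P(Z>r)\leq4e^{-2L}$.

Let $\lambda=4L/r$ and let $I'$ be an independent copy of the Poisson process $I$. Superposing the two and marking the points by $\pm1$ according to their origin gives a Poisson process $J$ of intensity $2\nu$ with independent random signs $\epsilon_\theta$. Let $N_\theta$ be independent standard normal variables. We use Jensen's inequality twice, first with $\int\|a_c\|\,d\nu=\E\sum_{\theta\in I'}\|a_c(\theta)\|$ and then with $\E|N_\theta|=\sqrt{2/\pi}$, to get
\begin{align*}
\E e^{\lambda Z}\leq\E\exp\Big(\lambda\sup_c\sum_{\theta\in J}\epsilon_\theta\|a_c(\theta)\|\Big)\leq\E\exp\Big(\lambda\sqrt{\pi/2}\,\sup_cX_c\Big),\qquad X_c=\sum_{\theta\in J}N_\theta\|a_c(\theta)\|.
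\end{align*}
Let $V_\theta$ be independent standard Gaussian vectors in $\F^n$, viewed as a real space, and set $Y_c=\re\sum_{\theta\in J}\ip{V_\theta}{a_c(\theta)}$. Conditionally on $J$, the triangle inequality shows that the increments of $X$ are dominated by those of $Y$. Further, $X_0=0$ and
\begin{align*}
\sup_{c,c'}|Y_c-Y_{c'}|=2\max_k\Big|\sum_{\theta\in J}\ip{V_\theta}{a_k(\theta)}\Big|\leq2\sqrt2\,\max_k\max_{\zeta^4=1}\ \re\Big(\zeta\sum_{\theta\in J}\ip{V_\theta}{a_k(\theta)}\Big).
\end{align*}
Given $J$, each of the $4\ell$ variables on the right is centred Gaussian with variance at most $\sum_{\theta\in J}\|a_k(\theta)\|^2$. Therefore \eqref{compare} and the Laplace functional of $J$ yield
\begin{align*}
\E e^{\lambda Z}\leq4\sum_k\E\exp\Big(2\pi\lambda^2\sum_{\theta\in J}\|a_k(\theta)\|^2\Big)=4\sum_k\exp\Big(2\int\big(e^{2\pi\lambda^2\|a_k\|^2}-1\big)\,d\nu\Big).
\end{align*}
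We have $2\pi\lambda^2\|a_k\|^2\leq2\pi/9<1$, and $e^s-1\leq2s$ on $[0,1]$. So each exponent is at most $8\pi\lambda^2r^2/(500L)=128\pi L/500\leq L$. Markov's inequality finally gives $\P(Z>r)\leq4\ell\,e^{L-4L}\leq4e^{-2L}$.
\end{proof}

\end{document}
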